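\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cm}{\mathbb{C}^m}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}

\title{Multiplicative Horn inequalities for the saddle point matrices of weak constraint four-dimensional variational data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When observations are added to a weak constraint 4D-Var problem, the positive eigenvalues of its $2\times2$ block saddle point matrix move towards zero and the negative ones move away from zero. We ask how the two halves of the spectrum constrain each other. We prove that the positive eigenvalues, the moduli of the negative eigenvalues, the squared singular values of the model block and the eigenvalues of the first level preconditioned Hessian always satisfy the multiplicative Horn inequalities for four matrices. The number of observations enters as a rank condition. If errors may be correlated in time, we also prove the converse: for any given model, every solution of the inequalities whose Hessian eigenvalues are at least one is attained with positive semidefinite error covariance and observation blocks. The covariance is positive definite if all the Hessian eigenvalues exceed one, as in a fully observed system, or if every positive eigenvalue exceeds every negative one in modulus. For the $3\times3$ block matrix we obtain corresponding inequalities, and a converse when the last condition holds and the leading block may be any positive definite matrix.

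\medskip
\noindent{\bf Keywords:} data assimilation, saddle point systems, inverse eigenvalue problems, Horn inequalities, weak constraint 4D-Var.
\end{abstract}

\section{Introduction}
Variational data assimilation fits a trajectory of a dynamical model to observations and to a prior estimate. In the weak constraint four-dimensional method (4D-Var) the model is allowed to be in error \cite{Tremolet}, and each Gauss--Newton step leads to a large linear system. This can be posed with a positive definite matrix $\A_1$, with the $3\times3$ block saddle point matrix $\A_3$ of Fisher and G\"urol \cite{FG}, or with the $2\times2$ block matrix $\A_2$ of Dau\v{z}ickait\.e, Lawless, Scott and van Leeuwen \cite{DLSV}. The last two suit parallel computation, but they are indefinite, and both halves of their spectra affect the convergence of Krylov subspace solvers.

Dau\v{z}ickait\.e et al.\ \cite{DLSV} examined how these spectra respond to new observations. For uncorrelated observation errors they showed that the negative eigenvalues of $\A_2$ can only move away from zero, while the positive ones can only move towards it. The two effects compete, which suggests the following question. For a given model, and a given amount of information from the observations, which positive spectra can occur together with which negative spectra?

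The usual estimates do not answer this. The bounds of Rusten and Winther \cite{RW}, Silvester and Wathen \cite{SW} and Axelsson and Neytcheva \cite{AN} enclose the eigenvalues in intervals, as do later results for 4D-Var \cite{DLSV,TP} and for double saddle point systems \cite{BG}. The closest earlier result that we know is due to Li and Poon \cite{LP}; see also Theorem~1.7 of Fomin et al.\ \cite{FFLP}. It characterises the eigenvalues of a Hermitian matrix with a given off-diagonal block by \emph{additive} inequalities of Horn type, and it places no condition on the diagonal blocks.

We show that the signs of the diagonal blocks of $\A_2$ lead to a \emph{multiplicative} law. Let $a_i$ and $-b_i$ be the positive and negative eigenvalues of $\A_2$, let $\sigma_i$ be the singular values of the model block, and let $\omega_i\ge1$ be the eigenvalues of the first level preconditioned Hessian. Then there are real symmetric matrices, with eigenvalues $\log a_i$, $\log b_i$, $\log\sigma_i^2$ and $\log\omega_i$ respectively, such that
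\begin{equation}\label{eq:law}
X_a+X_b=X_\sigma+X_\omega .
\end{equation}
The rank of $X_\omega$ is at most the number of observations. By the theorem of Klyachko \cite{K1} and Knutson and Tao \cite{KT}, \eqref{eq:law} amounts to a finite list of inequalities between products of the four sets of numbers.

Our main result is that this list is complete when the diagonal blocks range over all semidefinite matrices of the appropriate signs. In assimilation terms this allows errors to be correlated in time. The error covariance that we obtain is positive definite if all $\omega_i>1$, or if $\min a_i>\max b_i$. The proof deforms the problem into the one on singular values of products solved by Klyachko \cite{K2} and Alekseev, Meinrenken and Woodward \cite{AMW}, and uses topological degree to return. It borrows from Kapovich, Leeb and Millson \cite{KLM} the description of closed polygons of inner products as fixed points of a nonexpansive map.

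Section~\ref{sec:da} sets out the matrices. Section~\ref{sec:theory} proves the inequalities and their converse, draws consequences for the number of observations, and treats $\A_3$. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conc} concludes.

\section{Variational Data Assimilation}\label{sec:da}
\subsection{The three formulations}
Consider $n$ state variables at $N+1$ times, put $m=(N+1)n$, and let $p$ be the total number of observations. The model block $L\in\R^{m\times m}$ is block lower bidiagonal, with identity matrices on the diagonal and the negatives of the linearised model steps below it. The positive definite matrix $D\in\R^{m\times m}$ is the covariance of the background and model errors, the positive definite matrix $R\in\R^{p\times p}$ is that of the observation errors, and $H\in\R^{p\times m}$ is the linearised observation operator. With $C=H^TR^{-1}H$, the coefficient matrices are \cite{DLSV}
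\[
\A_3=\begin{pmatrix}D&0&L\\0&R&H\\L^T&H^T&0\end{pmatrix},\qquad
\A_2=\A(L,D,C)=\begin{pmatrix}D&L\\L^T&-C\end{pmatrix},\qquad
\A_1=L^TD^{-1}L+C .
\]
If the errors are uncorrelated in time, then $D$ and $C$ are block diagonal. We do not assume this. By a \emph{triple} $(L,D,C)$ we mean any real nonsingular $L$ together with real symmetric $D\succeq0$ and $C\succeq0$, where $\succeq$ is the semidefinite order. Every such $C$ of rank $p$ arises from $p$ observations. We call the system \emph{fully observed} if $C\succ0$; one can then take $H=I$ and $R=C^{-1}$.

\subsection{The information spectrum}
First level preconditioning transforms $\A_1$ into $I+D^{1/2}L^{-T}CL^{-1}D^{1/2}$. We call the eigenvalues $\omega_1\ge\dots\ge\omega_m\ge1$ of this matrix the \emph{information spectrum} of the triple, because $\frac12\sum\log\omega_i$ is the Shannon information content of the observations \cite{Rodgers}. They are also the eigenvalues of $I+L^{-1}DL^{-T}C$. Hence
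\begin{equation}\label{eq:detDC}
\det D\,\det C=\det(L)^2\prod_i(\omega_i-1),
\end{equation}
and if $D\succ0$, then the number of $\omega_i$ that exceed one is the rank of $C$.

\section{Spectra of the saddle point formulations}\label{sec:theory}
\subsection*{Notation}
The eigenvalues of $\A(L,D,C)$ are numbered outwards from zero,
\[
-b_m\le\dots\le-b_1<0<a_1\le\dots\le a_m ;
\]
Lemma~\ref{lem:basic} below confirms the signs. The singular values of $L$ are $\sigma_1\ge\dots\ge\sigma_m$. We call $(a,b,\sigma,\omega)$ the \emph{spectral data} of the triple. These letters always denote positive lists ordered in this way, and $\mathbf1$ denotes a list of ones. With any such quadruple we associate the nonincreasing lists
\begin{equation}\label{eq:weights}
c^1_i=\sigma_i^2,\qquad c^2_i=1/a_i,\qquad c^3_i=\omega_i,\qquad c^4_i=1/b_i .
\end{equation}

\subsection{Preliminaries}
A \emph{flag} $F$ is a chain of subspaces $0=F_0\subset F_1\subset\dots\subset F_m=\Cm$ with $\dim F_i=i$. Real subspaces are identified with their complexifications. The position of a subspace $V$ is the set $\pos(V,F)=\{i:V\cap F_i\ne V\cap F_{i-1}\}$, which has $\dim V$ elements. Four sets $I_s=\{i^s_1<\dots<i^s_r\}\subseteq\{1,\dots,m\}$ are \emph{intersecting} if, for any flags $F^1,\dots,F^4$, some $r$-dimensional $V\subseteq\Cm$ satisfies $\dim(V\cap F^s_{i^s_j})\ge j$ for all $s$ and $j$. Horn's recursion lists the intersecting sets explicitly \cite{BVW}. We need two known theorems.

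\begin{theorem}[\cite{K1,KT,K2}; see Corollaries 2.13 and 6.3.3 and Theorem 5.3.4 of \cite{BVW}, and Theorem 4.2 of \cite{AMW}]\label{th:horn}
For positive nonincreasing lists $c^1,\dots,c^4$ of length $m$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are real symmetric $X_s$ with eigenvalues $\log c^s_i$ and $X_1+X_2+X_3+X_4=0$.
\item[(b)] There are real $Y_s$ such that $Y_s^TY_s$ has eigenvalues $c^s_i$ and $Y_4Y_3Y_2Y_1=I$.
\item[(c)] $\prod_s\prod_{i=1}^mc^s_i=1$, and $\prod_s\prod_{i\in I_s}c^s_i\le1$ for all intersecting $I_1,\dots,I_4$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Cauchy; Fan and Pall \cite{FP}]\label{th:fanpall}
A real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_{m+p}$ has a compression to a real $m$-dimensional subspace with eigenvalues $\mu_1\le\dots\le\mu_m$ if and only if $\lambda_i\le\mu_i\le\lambda_{i+p}$ for all $i$.
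\end{theorem}

We call $(a,b,\sigma,\omega)$ \emph{admissible} if the lists \eqref{eq:weights} satisfy the conditions of Theorem~\ref{th:horn}. Condition (a) is \eqref{eq:law}, and condition (c) reads
\begin{equation}\label{eq:horn}
\prod_{i\in I_2}a_i\prod_{j\in I_4}b_j\ \ge\ \prod_{k\in I_1}\sigma_k^2\prod_{l\in I_3}\omega_l
\end{equation}
for all intersecting sets, with equality for the full sets. The first lemma gives this equality and some crude bounds.

\begin{lemma}\label{lem:basic}
For every triple, $\A=\A(L,D,C)$ has $m$ positive and $m$ negative eigenvalues, $\prod a_ib_i=\prod\sigma_i^2\omega_i$, and
\[
\tfrac12(a_1-b_m)I\preceq D\preceq a_mI,\qquad \tfrac12(b_1-a_m)I\preceq C\preceq b_mI .
\]
\end{lemma}
\begin{proof}
Block elimination for $D\succ0$, and continuity otherwise, give
\begin{equation}\label{eq:det}
|\det\A|=\det(L)^2\det(I+L^{-1}DL^{-T}C)>0 .
\end{equation}
The inertia is therefore the same as for $D=C=0$, when the eigenvalues are $\pm\sigma_i$. The upper bounds hold because $D$ and $-C$ are principal submatrices. With $J=\diag(I,-I)$ we have $\A+J\A J=2\diag(D,-C)$. The $m$-th and $(m+1)$-th largest eigenvalues of this matrix are $2\lambda_{\min}(D)$ and $-2\lambda_{\min}(C)$. By Weyl's inequalities the first is at least $a_1-b_m$ and the second is at most $a_m-b_1$.
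\end{proof}

For positive definite $G'$ and $G$, let $G'e_i=c_iGe_i$, where $c_1\ge\dots\ge c_m$ and the $e_i$ are $G$-orthonormal. We say that the pencil $(G',G)$ has eigenvalues $c$ and flag $F_i=\spn(e_1,\dots,e_i)$. When eigenvalues coincide, any choice of the $e_i$ is allowed. For a triple with $D\succ0$ put
\begin{equation}\label{eq:G}
G_0=G_4=I,\qquad G_1=L^TL,\qquad G_2=L^TD^{-1}L,\qquad G_3=G_2+C=\A_1 .
\end{equation}
For $s=1,\dots,4$, the eigenvalues of the pencils $(G_s,G_{s-1})$ are, in turn, the $\sigma_i^2$, the eigenvalues of $D^{-1}$, the $\omega_i$, and the eigenvalues of $\A_1^{-1}$. This gives a second meaning to admissibility.

\begin{lemma}\label{lem:congr}
Let $L$ have singular values $\sigma$, and let $\omega_m\ge1$. Then $(a,b,\sigma,\omega)$ is admissible if and only if there is a triple $(L,D,C)$ with information spectrum $\omega$ for which $D$ has eigenvalues $a$ and $\A_1$ has eigenvalues $b$.
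\end{lemma}
\begin{proof}
Given the triple, take $Y_s=G_s^{1/2}G_{s-1}^{-1/2}$ in Theorem~\ref{th:horn}(b). Conversely, given the $Y_s$, put $G_0=I$ and $G_s=(Y_s\cdots Y_1)^T(Y_s\cdots Y_1)$. Then $G_4=I$ and $(G_s,G_{s-1})$ has eigenvalues $c^s$. After a common orthogonal similarity we have $G_1=L^TL$. Take $D=LG_2^{-1}L^T$ and $C=G_3-G_2$, which is positive semidefinite because $\omega_m\ge1$.
\end{proof}

Given a quadruple with $\prod_{s,i}c^s_i=1$ and flags $F^1,\dots,F^4$, define
\[
w(V)=\prod_{s=1}^4\ \prod_{i\in\pos(V,F^s)}c^s_i .
\]
The flags are \emph{semistable} for the quadruple if $w(V)\le1$ for every subspace $V\subseteq\Cm$. A quadruple that has semistable flags is admissible. Indeed, for intersecting sets take $V$ as in their definition. The $j$-th element of $\pos(V,F^s)$ is at most $i^s_j$, so $\prod_s\prod_{i\in I_s}c_i^s\le w(V)\le1$.

An admissible quadruple is \emph{generic} if each list has distinct entries, $\omega_m>1$, and $\prod_s\prod_{i\in I_s}c^s_i\ne1$ for all index sets of a common size $r$ with $0<r<m$, whether intersecting or not. In that case semistable flags satisfy $w(V)<1$ for $0\ne V\ne\Cm$. The next two lemmas are versions of standard facts from the stability approach to Horn's problem \cite{K1,Fulton}.

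\begin{lemma}\label{lem:pencil}
Let $(G',G)$ have eigenvalues $c$ and flag $F$, and let the columns of $Z$ be a basis of $V$. Then
\[
\frac{\det(Z^*G'Z)}{\det(Z^*GZ)}\ge\prod_{i\in\pos(V,F)}c_i .
\]
In particular, if $G_4=G_0$ and the pencils $(G_s,G_{s-1})$ have eigenvalues $c^s$, then their flags are semistable.
\end{lemma}
\begin{proof}
Let $i_j$ be the $j$-th element of $\pos(V,F)$. On the $j$-dimensional space $V\cap F_{i_j}$ the Rayleigh quotient of the pencil is at least $c_{i_j}$. By the Courant--Fischer theorem, so is the $j$-th largest eigenvalue of $(Z^*G'Z,Z^*GZ)$. For the last statement, the four ratios of determinants have product one.
\end{proof}

\begin{lemma}\label{lem:schur}
Let the flags $F^s$ and the flags $\tilde F^s$ both be semistable for the same generic quadruple. If a matrix $g$ satisfies $gF^s_i\subseteq\tilde F^s_i$ for all $s$ and $i$, then $g$ is zero or nonsingular.
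\end{lemma}
\begin{proof}
Summation by parts gives
\[
\log w(V)=\sum_s\Big(\log(c^s_m)\dim V+\sum_{i<m}\log(c^s_i/c^s_{i+1})\dim(V\cap F^s_i)\Big),
\]
and similarly for the function $\tilde w$ of the flags $\tilde F^s$. We have $\dim\ker g+\dim\ran g=m$ and
\[
\dim(\ker g\cap F^s_i)+\dim(\ran g\cap\tilde F^s_i)\ge i .
\]
Hence $w(\ker g)\,\tilde w(\ran g)\ge w(\Cm)=1$. If $g$ were nonzero and singular, both factors would be less than one.
\end{proof}

\subsection{Inequalities for the $\mathbf{2\times2}$ block formulation}
Let $D\succ0$. Choose real orthonormal eigenvectors $(u_i,v_i)$ and $(u_i',v_i')$ of $\A(L,D,C)$ for $a_i$ and $-b_i$. The $u_i$ are linearly independent. Otherwise a nonzero vector $(0,v)$ would lie in the positive spectral subspace, although the quadratic form takes the value $-v^TCv\le0$ on it. In the same way the $v_i'$ are independent. We define the \emph{flags of the triple} by
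\[
F^2_i=L^{-1}\spn(u_1,\dots,u_i),\qquad F^4_i=\spn(v_1',\dots,v_i'),
\]
with $F^1$ and $F^3$ the flags of the pencils $(G_1,G_0)$ and $(G_3,G_2)$ from \eqref{eq:G}.

\begin{theorem}\label{th:nec}
The spectral data of every triple are admissible. If $D\succ0$, the flags of the triple are semistable for its spectral data.
\end{theorem}
\begin{proof}
The conditions \eqref{eq:horn} pass to limits, so it suffices to prove the second statement. Write $\A=\A(L,D,C)$, and let $\A[U,V]$ be its compression to $U\oplus V$, where $U,V\subseteq\Cm$. The form is positive definite on $U\oplus0$ and negative semidefinite on $0\oplus V$. Thus $\A[U,V]$ has exactly $\dim U$ positive and $\dim V$ nonpositive eigenvalues.

The space $LF^2_i\oplus\Cm$ contains the eigenvectors for $a_1,\dots,a_i$, so these are all the positive eigenvalues of $\A[LF^2_i,\Cm]$. Likewise $-b_1,\dots,-b_i$ are all the nonpositive eigenvalues of $\A[\Cm,F^4_i]$. Therefore
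\begin{equation}\label{eq:compress}
\A[LF^2_i,\Cm]\preceq a_iI,\qquad \A[\Cm,F^4_i]\succeq-b_iI .
\end{equation}

Now let $\dim V=r$, and write $\pos(V,F^2)=\{i_1<\dots<i_r\}$ and $\pos(V,F^4)=\{k_1<\dots<k_r\}$. By \eqref{eq:compress}, the Rayleigh quotient of $\A$ is at most $a_{i_j}$ on $L(V\cap F^2_{i_j})\oplus V$, and at least $-b_{k_j}$ on $LV\oplus(V\cap F^4_{k_j})$. Both are $(r+j)$-dimensional subspaces of $LV\oplus V$. So, counting outwards from zero, the $j$-th positive eigenvalue of $\A[LV,V]$ is at most $a_{i_j}$, and its $j$-th nonpositive eigenvalue is at least $-b_{k_j}$. This gives
\begin{equation}\label{eq:upper}
|\det\A[LV,V]|\le\prod_{j=1}^ra_{i_j}b_{k_j}.
\end{equation}

For a lower bound, let the columns of $Z$ be an orthonormal basis of $V$ and put $g_s=Z^*G_sZ$. The basis $\diag(LZ,Z)$ of $LV\oplus V$ has Gram matrix $\diag(g_1,I)$, and in this basis the form of $\A$ has the matrix
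\[
\begin{pmatrix}d&g_1\\g_1&-e\end{pmatrix},\qquad d=Z^*G_1G_2^{-1}G_1Z,\qquad e=g_3-g_2\succeq0 .
\]
Since $G_2^{1/2}Zg_2^{-1}Z^*G_2^{1/2}$ is an orthogonal projector, $G_2^{-1}\succeq Zg_2^{-1}Z^*$, and hence $g_1^{-1}dg_1^{-1}\succeq g_2^{-1}$. The function $\det(I+Xe)=\det(I+e^{1/2}Xe^{1/2})$ is nondecreasing in $X\succeq0$. Eliminating as in \eqref{eq:det}, we obtain
\[
|\det\A[LV,V]|=\det g_1\,\det(I+g_1^{-1}dg_1^{-1}e)\ge\det g_1\,\det(I+g_2^{-1}e)=\frac{\det g_1}{\det g_0}\,\frac{\det g_3}{\det g_2}.
\]
Applying Lemma~\ref{lem:pencil} to the two ratios and comparing with \eqref{eq:upper} gives $w(V)\le1$.
\end{proof}

\subsection{The converse for the $\mathbf{2\times2}$ block formulation}
Lemma~\ref{lem:congr} realises an admissible quadruple by the block diagonal matrix $\diag(D,-\A_1)$. To pass from this to a saddle point matrix we use the triples $(L,D/\eps,\eps C)$, $0<\eps\le1$, which describe one problem in different units of the state. They all have the same $\sigma$, $\omega$, $F^1$ and $F^3$.

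Let $D\succ0$. For $\eps>0$, write the eigenvalues of $\A_\eps=\A(L,D/\eps,\eps C)$ as $a^\eps_i/\eps$ and $-\eps b^\eps_i$, and let $F^s_\eps$ be the flags of this triple. For $\eps=0$, let $a^0$ and $b^0$ be the eigenvalues of $D$ and $G_3$ in increasing order, and let $F^s_0$ be the flags of the four pencils $(G_s,G_{s-1})$ from \eqref{eq:G}.

\begin{lemma}\label{lem:scale}
For $D\succ0$ and $0\le\eps\le1$ we have $\prod a^\eps_ib^\eps_i=\prod\sigma_i^2\omega_i$, and the flags $F^s_\eps$ are semistable for $(a^\eps,b^\eps,\sigma,\omega)$. These four lists are continuous functions of $(\eps,L,D,C)$. So are the flags, wherever each list has distinct entries.
\end{lemma}
\begin{proof}
For $\eps>0$ the first sentence follows from Lemma~\ref{lem:basic} and Theorem~\ref{th:nec}, because the powers of $\eps$ cancel. For $\eps=0$ it follows from $G_4=G_0$ and Lemma~\ref{lem:pencil}. The $(2,2)$ block of $\A(L,D,C)^{-1}$ is $-G_3^{-1}$. Calling its $(1,1)$ and $(1,2)$ blocks $K_{11}$ and $K_{12}$, we have
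\begin{equation}\label{eq:limit}
\eps\A_\eps=\begin{pmatrix}D&\eps L\\\eps L^T&-\eps^2C\end{pmatrix},\qquad
-\eps\A_\eps^{-1}=\begin{pmatrix}-\eps^2K_{11}&-\eps K_{12}\\-\eps K_{12}^T&G_3^{-1}\end{pmatrix}.
\end{equation}
The right-hand sides are continuous up to $\eps=0$. For every $\eps\in[0,1]$, their positive eigenvalues are the $a_i^\eps$ and the $1/b_i^\eps$. The first blocks of the corresponding eigenvectors of the first matrix span the flag $LF^2_\eps$, and the second blocks of those of the second matrix span $F^4_\eps$. The result follows from the continuity of eigenvalues and of the eigenspaces of simple eigenvalues.
\end{proof}

Let $\mathcal P$ be the set of real positive definite matrices of order $m$. For $G\in\mathcal P$, a real flag $F$ and a strictly decreasing positive list $c$, there is exactly one $T=T(G;F,c)\in\mathcal P$ such that the pencil $(G,T)$ has eigenvalues $c$ and flag $F$. It is
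\[
T=B^{-T}\diag(c)^{-1}B^{-1},
\]
where $B$ is obtained by the Gram--Schmidt process: $B^TGB=I$, and the first $i$ columns of $B$ span $F_i$. The map $T$ is continuous in all its arguments and smooth in $G$. For symmetric $\xi$ put $\|\xi\|_G^2=\tr(G^{-1}\xi G^{-1}\xi)$. The following two lemmas are proved in Appendix~\ref{app}. The first is an infinitesimal form of the nonexpansiveness used in \cite{KLM}.

\begin{lemma}\label{lem:contract}
Let $\eta$ be the derivative of $T=T(G;F,c)$ with respect to $G$ in the direction $\xi$. Then $\|\eta\|_T\le\|\xi\|_G$. If equality holds, then $T^{-1}\eta=G^{-1}\xi$, and this matrix maps each $F_i$ into itself.
\end{lemma}

\begin{lemma}\label{lem:dense}
Every admissible quadruple with $\omega_m\ge1$ is a limit of generic ones.
\end{lemma}

\begin{theorem}\label{th:suf}
Let $L$ be a real nonsingular matrix with singular values $\sigma$. Every admissible quadruple $(a,b,\sigma,\omega)$ with $\omega_m\ge1$ is the spectral data of a triple $(L,D,C)$. If $\omega_m>1$ or $a_1>b_m$, then $D\succ0$ and the rank of $C$ is the number of $\omega_i$ that exceed one.
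\end{theorem}
\begin{proof}
The last statement follows from \eqref{eq:detDC} and Lemma~\ref{lem:basic}. A block diagonal orthogonal similarity replaces $L$ by any other matrix with the same singular values and preserves the spectral data. So it is enough to find some triple with the given data. If generic quadruples converge to the given one, and each is realised with a positive diagonal $L$, then the triples are bounded by Lemma~\ref{lem:basic}, and any limit point has the required data. By Lemma~\ref{lem:dense}, we may therefore assume that the quadruple is generic.

\emph{Step 1: a family of equations.} Take the triple given by Lemma~\ref{lem:congr}. Denote its matrices \eqref{eq:G} by $G_s^\circ$, and the flag of $(G^\circ_s,G^\circ_{s-1})$ by $\Phi^s$. These flags are semistable by Lemma~\ref{lem:pencil}, and they remain fixed from now on. Put $T_s=T(\,\cdot\,;\Phi^s,c^s)$, so that $G^\circ_{s-1}=T_s(G^\circ_s)$.

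The unknown is a pair $(G_1,G_3)\in\mathcal P^2$. It determines $G_0=T_1(G_1)$, $G_2=T_3(G_3)$, $S=G_0^{1/2}$ and the triple
\[
L=(S^{-1}G_1S^{-1})^{1/2},\qquad D=LSG_2^{-1}SL,\qquad C=S^{-1}(G_3-G_2)S^{-1}.
\]
Here $D\succ0$, and $C\succ0$ because $\omega_m>1$. The matrices \eqref{eq:G} of this triple are $S^{-1}G_sS^{-1}$. It therefore has the prescribed $\sigma$ and $\omega$, and $F^s_\eps=S\Phi^s$ for $s=1,3$.

Let $\Omega$ be the relatively open subset of $[0,1]\times\mathcal P^2$ on which $a^\eps$ and $b^\eps$ each have distinct entries. On $\Omega$ put
\[
\hat G_1=T(G_2;S^{-1}F^2_\eps,1/a^\eps),\qquad \hat G_3=T(G_0;S^{-1}F^4_\eps,1/b^\eps),
\]
and define a map into pairs of symmetric matrices by
\[
\Psi_\eps(G_1,G_3)=\Big(\log\hat G_1-\log T_2(G_2)+(\log\det G_1)I,\ \ \log\hat G_3-\log T_4(G_0)\Big).
\]
It is continuous on $\Omega$ by Lemma~\ref{lem:scale}. Since $\prod a_i^\eps b_i^\eps=\prod a_ib_i$, the traces of its two components add up to $m\log\det G_1$. Hence $\Psi_\eps(G_1,G_3)=0$ if and only if
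\begin{equation}\label{eq:zero}
\det G_1=1,\qquad a^\eps=a,\qquad b^\eps=b,\qquad F^s_\eps=S\Phi^s\quad(s=1,\dots,4).
\end{equation}
A zero with $\eps=1$ gives the triple that we want. At $\eps=0$ there is a zero, namely the positive multiple of $(G_1^\circ,G_3^\circ)$ with $\det G_1=1$.

\emph{Step 2: the zeros form a compact subset of $\Omega$.} At a zero, $L$ is positive definite with eigenvalues $\sigma$, and $D\preceq a_mI$ and $C\preceq b_mI$. For $\eps>0$ these bounds are Lemma~\ref{lem:basic} applied to $\A_\eps$, and for $\eps=0$ they follow from the definitions of $a^0$ and $b^0$. By \eqref{eq:detDC}, $\det D\det C$ is a fixed positive number.

Given a sequence of zeros, we may therefore pass to a subsequence along which $(\eps_k,L_k,D_k,C_k)$ converges to a limit with $L,D,C\succ0$, and $S_k/\|S_k\|$ converges to some $g\ne0$. By Lemma~\ref{lem:scale} the limit has the lists $(a,b,\sigma,\omega)$, and its flags $\tilde F^s$ are semistable and are the limits of $S_k\Phi^s$. Thus $g\Phi^s_i\subseteq\tilde F^s_i$, and $g$ is nonsingular by Lemma~\ref{lem:schur}.

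Now $\det S_k=1/\prod\sigma_i$ is constant, so $\|S_k\|^m=\det S_k/\det(S_k/\|S_k\|)$ has a finite positive limit. Hence $S_k$ converges in $\mathcal P$, and so do $G_1=SL^2S$ and $G_3=S(LD^{-1}L+C)S$. The limit lies in $\Omega$ and is a zero.

\emph{Step 3: every zero of $\Psi_0$ has positive Jacobian determinant.} At $\eps=0$ the definitions give $\hat G_1=G_1$ and $\hat G_3=G_3$, so
\[
\Psi_0(G_1,G_3)=\Big(\log G_1-\log T_2(T_3(G_3))+(\log\det G_1)I,\ \ \log G_3-\log T_4(T_1(G_1))\Big).
\]
Fix a zero. Let $P$ be the derivative of $T_2\circ T_3$ at $G_3$, let $Q$ be that of $T_4\circ T_1$ at $G_1$, and put $\Pi\xi=\tr(G_1^{-1}\xi)G_1$. Let $\Lambda_s$ be the derivative of the logarithm at $G_s$. Its eigenvalues are divided differences of the logarithm, so they are positive, and $\Lambda_1G_1=I$. The derivative of $\Psi_0$ is
\[
(\xi,\eta)\mapsto\big(\Lambda_1(\xi+\Pi\xi-P\eta),\ \Lambda_3(\eta-Q\xi)\big),
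\]
and its determinant has the sign of $\det(\mathrm{id}+\Pi-PQ)$. In the inner product that belongs to $\|\cdot\|_{G_1}$, four applications of Lemma~\ref{lem:contract} give
\[
\langle\xi,(\mathrm{id}+\Pi-PQ)\xi\rangle=\|\xi\|_{G_1}^2-\langle\xi,PQ\xi\rangle+(\tr G_1^{-1}\xi)^2\ge0 .
\]
Suppose that this vanishes. Then $G_1^{-1}\xi$ has trace zero and equality holds in all four applications, so $G_1^{-1}\xi$ preserves all four flags $\Phi^s$. It has a real eigenvalue $t$, and Lemma~\ref{lem:schur} shows that the singular matrix $G_1^{-1}\xi-tI$ is zero. The trace condition then gives $\xi=0$. Thus $\mathrm{id}+\Pi-PQ$ has positive definite symmetric part, and so it has positive determinant.

\emph{Step 4: conclusion.} Choose a relatively open neighbourhood of the zero set whose closure is a compact subset of $\Omega$. By the generalised homotopy invariance of the Brouwer degree (see Chapter~2 of Lloyd \cite{Lloyd}), the degree of $\Psi_\eps$ at zero on the $\eps$-slice of this neighbourhood does not depend on $\eps$. By Steps 2 and 3, at $\eps=0$ it equals the number of zeros, which is at least one. Hence $\Psi_1$ has a zero.
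\end{proof}

The congruence between $\A_2$ and $\diag(D,-\A_1)$ is used in \cite{DLSV} to count eigenvalues of each sign. It changes the spectrum of an individual matrix, but by Lemma~\ref{lem:congr} and Theorems~\ref{th:nec} and~\ref{th:suf} it preserves the set of possible spectra in the following sense.

\begin{cor}\label{cor:same}
Fix $L$ and a list $\omega$ with $\omega_m>1$. As $(L,D,C)$ ranges over the triples with information spectrum $\omega$, the matrices $\A_2$ and $\diag(D,-\A_1)$ have the same set of spectra. In the coordinates $(\log a,\log b)$ this set is a convex polyhedron.
\end{cor}

Some hypothesis is needed in Theorem~\ref{th:suf} to obtain $D\succ0$. For $m=1$ the quadruple $(a,b,\sigma,\omega)=(\frac12,2,1,1)$ is admissible, but it forces $D=0$.

\subsection{Dependence on the observations}
We first eliminate $\omega$, so that only the number of observations remains.

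\begin{cor}\label{cor:number}
Fix $L$, and let $X_a$, $X_b$ and $X_\sigma$ range over the real symmetric matrices with eigenvalues $\log a_i$, $\log b_i$ and $\log\sigma_i^2$.
\begin{enumerate}
\item[(a)] The lists $a$ and $b$ arise from a triple with $D\succ0$ and $C\succ0$ if and only if $X_a+X_b-X_\sigma$ can be positive definite.
\item[(b)] If they arise from a triple with at most $p$ observations, then $X_a+X_b-X_\sigma$ can be positive semidefinite of rank at most $p$. If $a_1>b_m$, the converse holds with $D\succ0$.
\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorems~\ref{th:nec} and~\ref{th:suf} with $X_\omega=X_a+X_b-X_\sigma$.
\end{proof}

Buch \cite{Buch} gives the inequalities that are equivalent to the rank condition in (b). The condition is unchanged when $(a,b)$ is replaced by $(ta,b/t)$, and $ta_1>b_m/t$ for large $t$. So for every $p$ it implies all constraints on the spectrum that are invariant under this scaling.

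The inequalities with one index in each set already control the quantity
\[
\kappa=\frac{a_mb_m}{a_1b_1}.
\]
When the two spectral intervals have equal length, the standard bound for the relative residual after $2k$ steps of MINRES is $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^k$ \cite{Greenbaum}. Otherwise one interval is enlarged, which increases $\kappa$. The next corollary shows how far observations can reduce $\kappa$. It limits this estimate, and is not a lower bound on the number of iterations.

\begin{cor}\label{cor:kappa}
For every triple, $a_ib_j\ge\sigma_k^2\omega_l$ if $i+j+k+l\ge3m+1$, and $a_ib_j\le\sigma_k^2\omega_l$ if $i+j+k+l\le m+3$. Among the triples with a given $L$ and with $D\succ0$, the least value of $\kappa$ is
\[
\frac{\max_k\sigma_k^2\omega_{m+1-k}}{\min_k\sigma_k^2\omega_{m+1-k}}\quad\text{for a given }\omega,\qquad\text{and}\qquad
\frac{\sigma_1^2}{\sigma_{m-p}^2}\quad\text{for at most }p<m\text{ observations}.
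\]
\end{cor}
\begin{proof}
Four subspaces whose dimensions add up to at least $3m+1$ contain a common line, so the first inequality is a case of \eqref{eq:horn}. The second follows on replacing each $X_s$ by $-X_s$ in Theorem~\ref{th:horn}. Together they give
\[
a_1b_1\le\sigma_k^2\omega_{m+1-k}\le a_mb_m\qquad(k=1,\dots,m),
\]
and hence the first lower bound for $\kappa$. To attain it, take all $a_i=t$, and let $b$ consist of the numbers $\sigma_k^2\omega_{m+1-k}/t$. Then \eqref{eq:law} holds with diagonal matrices, and Theorem~\ref{th:suf} gives $D\succ0$ for large $t$.

With at most $p$ observations we have $\omega_{p+1}=\dots=\omega_m=1$, and the cases $k=1$ and $k=m-p$ give $\kappa\ge\sigma_1^2/\sigma_{m-p}^2$. The first minimum takes this value when $\omega_l=\sigma_{m-p}^2/\sigma_{m+1-l}^2$ for $l\le p$.
\end{proof}

In Theorem~\ref{th:suf} both $D$ and $C$ vary. If $D$ is a multiple of the identity, we can hold it fixed and vary only the observations. The information spectrum then drops out.

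\begin{cor}\label{cor:scalar}
Fix $L$ and $D=\psi I$ with $\psi>0$. For every $C\succeq0$ we have $a_1>\psi$, and $(a-\psi,\,b+\psi,\,\sigma,\,\mathbf1)$ is admissible. Conversely, any lists $a$ and $b$ with these two properties and with $b_1>a_m$ arise from some $C\succ0$.
\end{cor}
\begin{proof}
We have $\A(L,\psi I,C)-\psi I=\A(L,0,C+\psi I)$, and the second triple has information spectrum $\mathbf1$. So Lemma~\ref{lem:basic} and Theorem~\ref{th:nec} give the first statement. Conversely, Theorem~\ref{th:suf} gives a triple $(L,D',C')$ with the shifted data. By Lemma~\ref{lem:basic}, $C'\succeq\frac12(b_1-a_m+2\psi)I\succ\psi I$. Since the information spectrum is $\mathbf1$, this forces $D'=0$. Take $C=C'-\psi I$.
\end{proof}

The converse can also be read as a statement about one fixed problem, whose errors may be uncorrelated in time, and its block diagonal preconditioners.

\begin{cor}\label{cor:prec}
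Fix a triple with $D\succ0$ and information spectrum $\omega$. Let $a$, $b$ and $\hat\sigma$ be lists such that $\omega_m>1$ or $a_1>b_m$. Then $(a,b,\hat\sigma,\omega)$ is admissible if and only if there are $\hat D,\hat S\in\mathcal P$ such that $\hat D^{-1/2}L\hat S^{-1/2}$ has singular values $\hat\sigma$ and $\diag(\hat D,\hat S)^{-1}\A_2$ has eigenvalues $a$ and $-b$.
\end{cor}
\begin{proof}
Block diagonal congruence preserves $\omega$, so Theorem~\ref{th:nec} gives one direction. For the other, let $(L',D',C')$ with $D'\succ0$ have the data $(a,b,\hat\sigma,\omega)$. The pencils $(G_3,G_2)$ and $(G_3',G_2')$ of the two triples have the same eigenvalues, so $Z^TG_2Z=G_2'$ and $Z^TG_3Z=G_3'$ for some nonsingular $Z$. With $Y=D^{-1}LZL'^{-1}D'$ we find $Y^TLZ=L'$, $Y^TDY=D'$ and $Z^TCZ=C'$. Take $\hat D=(YY^T)^{-1}$ and $\hat S=(ZZ^T)^{-1}$.
\end{proof}

\subsection{The $\mathbf{3\times3}$ block formulation}
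Let $E=(L^T\ H^T)^T$ have singular values $\theta_1\ge\dots\ge\theta_m>0$. For a positive definite $W$ of order $m+p$ put
\[
\mathcal B(W)=\begin{pmatrix}W&E\\E^T&0\end{pmatrix},
\]
so that $\A_3=\mathcal B(\diag(D,R))$. This matrix has $m+p$ positive and $m$ negative eigenvalues. The number of observations now appears as the width of an interlacing condition.

\begin{theorem}\label{th:three}
For positive lists $\alpha_1\le\dots\le\alpha_{m+p}$ and $\beta_1\le\dots\le\beta_m$, consider the following statements.
\begin{enumerate}
\item[(a)] For some $W\succ0$, the eigenvalues of $\mathcal B(W)$ are $\alpha$ and $-\beta$.
\item[(b)] For some symmetric $\tilde W$ with eigenvalues $\alpha$, the eigenvalues of $E^T\tilde W^{-1}E$ are $\beta$.
\item[(c)] $(a,\beta,\theta,\mathbf1)$ is admissible for some list $a$ with $\alpha_i\le a_i\le\alpha_{i+p}$, $i=1,\dots,m$.
\end{enumerate}
Then (a) implies (b), and (b) is equivalent to (c). If $\alpha_1>\beta_m$, all three are equivalent.
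\end{theorem}
\begin{proof}
Write $E=O\Theta$, where $O$ has orthonormal columns and $\Theta$ is square with singular values $\theta$. Then $E^T\tilde W^{-1}E=\Theta^T(O^T\tilde W^{-1}O)\Theta$. By Theorem~\ref{th:fanpall} applied to $\tilde W^{-1}$, the matrices $(O^T\tilde W^{-1}O)^{-1}$ are exactly the symmetric matrices whose eigenvalues $a$ interlace $\alpha$ as in (c). Lemma~\ref{lem:congr} with $\omega=\mathbf1$ now shows that (b) and (c) are equivalent.

Complete $O$ to an orthogonal matrix $(O\ O_\perp)$, and let $E_\delta=(E\ \ \delta O_\perp)$, which is square and nonsingular for $\delta>0$. If $W_\delta\to W\succ0$ as $\delta\to0$, then
\begin{equation}\label{eq:pad}
\A(E_\delta,W_\delta,0)\to\diag(\mathcal B(W),0),\qquad E_\delta^TW_\delta^{-1}E_\delta\to\diag(E^TW^{-1}E,0),
\end{equation}
where the zero blocks have order $p$.

Assume (a), and let $\A(E_\delta,W,0)$ have eigenvalues $\alpha^\delta$ and $-\beta^\delta$. By \eqref{eq:pad}, $\alpha^\delta\to\alpha$ and $\beta^\delta\to(0,\dots,0,\beta)$. By Theorem~\ref{th:nec} and Lemma~\ref{lem:congr}, some $\tilde W_\delta$ has eigenvalues $\alpha^\delta$ while $E_\delta^T\tilde W_\delta^{-1}E_\delta$ has eigenvalues $\beta^\delta$. Any limit point of $\tilde W_\delta$ satisfies (b).

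Now assume (b) and $\alpha_1>\beta_m$, and let $\beta^\delta$ be the eigenvalues of $E_\delta^T\tilde W^{-1}E_\delta$. For small $\delta$ we have $\alpha_1>\max\beta^\delta$. Lemma~\ref{lem:congr} and Theorem~\ref{th:suf} then give $W_\delta$ such that $\A(E_\delta,W_\delta,0)$ has eigenvalues $\alpha$ and $-\beta^\delta$. By Lemma~\ref{lem:basic},
\[
\tfrac12(\alpha_1-\max\beta^\delta)I\preceq W_\delta\preceq\alpha_{m+p}I .
\]
So $W_\delta$ has a positive definite limit point, which satisfies (a) by \eqref{eq:pad}.
\end{proof}

The spectrum of every $\A_3$ therefore satisfies (c). In the converse $W$ need not be block diagonal, so that model and observation errors may be correlated. From (c) and the inequalities in Corollary~\ref{cor:kappa}, which hold for all admissible quadruples, we obtain in particular
\begin{equation}\label{eq:three}
\alpha_{m+p}\beta_m\ge\theta_1^2,\qquad \alpha_1\beta_1\le\theta_m^2 .
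\end{equation}

\section{Numerical Examples}\label{sec:examples}
\subsection{A scalar model}
Take $n=N=1$ and a model that multiplies the state by $3/2$, so that $\sigma=(2,\frac12)$. Traceless symmetric matrices of order two form a Euclidean plane, in which length is proportional to the gap between the eigenvalues. Admissibility therefore means that $a_1a_2b_1b_2=\omega_1\omega_2$, and that none of the ratios $a_2/a_1$, $b_2/b_1$, $16$ and $\omega_1/\omega_2$ exceeds the product of the other three.

In a fully observed system, $\omega_1/\omega_2$ can take any value in $[1,a_1a_2b_1b_2)$. Hence the spectra attained with $D\succ0$ and $C\succ0$ are exactly those with
\begin{equation}\label{eq:example}
a_1a_2b_1b_2>1,\qquad a_2b_2>4,\qquad a_1b_2>\tfrac14,\qquad a_2b_1>\tfrac14 .
\end{equation}
With one observation we have $\omega_2=1$. The non-strict form of \eqref{eq:example} then holds, together with the new inequality $a_1b_1\le4$.

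For comparison, the additive inequalities of \cite{LP} are $a_2+b_2\ge4$, $a_1+b_2\ge1$, $a_2+b_1\ge1$ and $a_1+a_2+b_1+b_2\ge5$. The lists $a=(\frac1{10},10)$ and $b=(1,2)$ satisfy these and the determinant condition. They are not attainable, because $a_1b_2=\frac15$.

\subsection{The Lorenz 96 model}
We have not run new experiments, but some of the inequalities can be compared with the rounded values in Tables 2--4 of \cite{DLSV}, where $m=640$. We recover $\theta_1^2$ and $\theta_m^2$ from the bounds for $\A_1$ reported there, using the extreme eigenvalues $5.93\times10^{-4}$ and $10^{-2}$ of $\diag(D,R)$. Table~\ref{tab} shows that the first inequality in \eqref{eq:three} is an equality to three digits for each network. The second is far from an equality in these experiments.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$&$\alpha_{m+p}\beta_m$&$\theta_1^2$&$\alpha_1\beta_1$&$\theta_m^2$\\
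\hline
1&4.81&4.81&$1.06\times10^{-4}$&$9.72\times10^{-4}$\\
80&5.06&5.06&$1.05\times10^{-4}$&$4.05\times10^{-3}$\\
320&5.57&5.57&$1.48\times10^{-4}$&$1.75\times10^{-2}$\\
640&5.81&5.81&$9.10\times10^{-4}$&$1.00$\\
\hline
\end{tabular}
\caption{The two sides of the inequalities \eqref{eq:three} for $\A_3$, calculated from the values in \cite{DLSV}.}\label{tab}
\end{table}

For the fully observed network, $\sigma_1^2=\theta_1^2-1\approx4.81$, and $\A_2$ has $a_m\approx5.15\times10^{-2}$ and $b_m\approx100.05$. The inequality $a_mb_m\ge\sigma_1^2$ reads $5.15\ge4.81$, whereas its additive counterpart $a_m+b_m\ge2\sigma_1$ reads $100.1\ge4.39$. Given $b_m$, the observations have thus reduced $a_m$ to within about $7\%$ of the least value that the model permits.

\section{Conclusions}\label{sec:conc}
The two halves of the spectrum of $\A_2$ are tied to the model and to the observations by \eqref{eq:law}. The resulting inequalities hold for all error covariances and observation networks, and they extend to $\A_3$ through an interlacing condition. Over all semidefinite $D$ and $C$ they are the only constraints on the spectral data, apart from $\omega_i\ge1$. They remain the only constraints for positive definite $D$ when the system is fully observed or when $a_1>b_m$.

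Two questions are not settled here. The first is to describe the attainable spectra when $D$ and $C$ must be block diagonal in time. The second is to describe them for partially observed systems with $D\succ0$ and $a_1\le b_m$. The inequalities are necessary in both cases. Our existence proof also gives no algorithm for constructing $D$ and $C$.

\appendix
\section{Proofs of Lemmas \ref{lem:contract} and \ref{lem:dense}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
The statement is invariant under a change of basis, so we may assume that $G=I$ and that $F$ is the coordinate flag. Put $\Gamma=\diag(c)$. For a nonsingular upper triangular $U$ we have $T(U^TU;F,c)=U^T\Gamma^{-1}U$. Differentiate at $U=I$ in the upper triangular direction $\dot U$ with $\dot U+\dot U^T=\xi$. This gives $\eta_{ij}=\xi_{ij}/c_i$ for $i\le j$.

Now $\|\xi\|_G$ is the Frobenius norm of $\xi$, and $\|\eta\|_T$ is that of $\Gamma^{1/2}\eta\Gamma^{1/2}$, whose $(i,j)$ entry is $(c_j/c_i)^{1/2}\xi_{ij}$ for $i\le j$. The factor is less than one for $i<j$. Hence $\|\eta\|_T\le\|\xi\|_G$, with equality only if $\xi$ is diagonal. In that case $T^{-1}\eta=\Gamma\eta=\xi$, and $\xi$ preserves the coordinate flag.
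\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
By Theorem~\ref{th:horn}(c), the logarithms of the admissible quadruples with $\omega_m\ge1$ form a convex set. Its nongeneric points lie on finitely many hyperplanes, so it suffices to show that none of these contains the whole set. For the hyperplanes $c^s_i=c^s_{i+1}$ and $\omega_m=1$, choose $X_s$ with distinct eigenvalues and $X_3\succ0$ in Theorem~\ref{th:horn}(a), and use one of the remaining matrices to make the sum zero.

Now take sets $I_s$ of size $r$ with $0<r<m$. Let $f_s(X)=\sum_{i\in I_s}\lambda_i(X)$, with the eigenvalues in decreasing order. Suppose that $\sum_sf_s(X_s)=0$ whenever $\sum_sX_s=0$ and $X_3\succeq0$. Moving a multiple of $I$ from $X_1$ to $X_3$ changes neither sum, so the condition $X_3\succeq0$ can be dropped. Taking $X_4=0$ gives $f_1(X)+f_2(Y)=-f_3(-X-Y)$ for all symmetric $X$ and $Y$. Setting $X=0$ or $Y=0$ shows that $f_1(X)=f_2(X)=-f_3(-X)$, so $f_1$ is additive.

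The function $f_1$ takes the same value, $0$ or $1$, on every orthogonal projector of rank one. Since $I$ is a sum of $m$ such projectors, $r=f_1(I)$ is $0$ or $m$. This is a contradiction.
\end{proof}

\end{document}
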